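# The Optimal Error of $K$-Hop Diffusion on Graphs of Unbounded Degree

Claude

*Autonomous unpublished manuscript*

***Abstract*—The order of a Chebyshev approximation of $\exp(-\tau\mathbf L)x$ grows with the largest eigenvalue of the combinatorial Laplacian $\mathbf L$, hence with the largest degree. We ask how much better any method of the same range $K$ can be. Over weighted graphs whose subgraphs have average degree at most $2\alpha$, we determine the optimal worst-case error, relative to the input norm, up to absolute constants for all $K$, $\tau$ and $\alpha$. A planar chain of hubs gives the lower bound. For unweighted planar graphs, where $\alpha$ can approach 3, the optimal error is that of $\alpha=2$, up to a factor polynomial in $K$. In exact arithmetic, a three-term recurrence attains the exponent of the general bound and serves an octave of scales at once.**

***Index Terms*—Chebyshev approximation, distributed algorithms, heat kernel, lower bounds, planar graphs**

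## I. Introduction

Heat diffusion is a standard way of examining a graph signal at several resolutions, for instance to embed nodes [1] or to compare attributed graphs [2]. Given the combinatorial Laplacian $\mathbf L=\mathbf D-\mathbf A$ and a signal $x$, the task is to compute $e^{-\tau\mathbf L}x$ for many scales $\tau$.

Marcotte *et al.* [3] truncate a Chebyshev series at an order $K$ selected by an a priori bound, and share the matrix-vector products between scales. Such a method is *$K$-hop*: the output at a node uses only inputs within distance $K$, so $K$ rounds of communication suffice [4]. For an error $e^{-\ell}$ with $1\ll\ell\le\lambda_{\max}\tau$, uniform polynomial approximation needs an order proportional to $\sqrt{\lambda_{\max}\tau\ell}$ [5], [6]. Since $\lambda_{\max}$ is at least the largest degree, a few hubs set the cost for the whole graph. Laplacian solvers avoid this cost [5], but they are not local.

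The obstacle for a general $K$-hop method is the heat that travels farther than $K$ edges. It is classically controlled by Davies–Gaffney estimates [7], whose sharp form for intrinsic metrics is due to Bauer, Hua and Yau [8]. These estimates also deteriorate at hubs, and they become trivial on the chains of Section IV-A. On the other hand, Bonnefont, Golénia and Keller [9] showed that $\mathbf L$ is comparable to $\mathbf D$, up to a shift, when all subgraphs are sparse. This points to the *density*, that is, half the largest average degree of a subgraph, as the relevant parameter. We determine the exact rate.

There are three results. First, over weighted graphs of density at most $\alpha$, the worst-case input-relative error of the best $K$-hop method is, up to absolute constants,

$$\Phi(r,t)=\frac{\exp(-sr+t\sinh^2s)}{1+\sqrt t\,\sinh s},\qquad r=K+1,\quad t=\alpha\tau,\quad s=\tfrac12\operatorname{arsinh}\frac rt. \tag{1}$$

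For $1\ll\ell\ll\alpha\tau$, this means that $\lambda_{\max}$ can be replaced by $4\alpha$ in the Chebyshev order, and in the worst case by nothing smaller. Second, unweighted planar graphs do better than their density predicts: their worst-case error is $\Phi(r,2\tau)$, up to a factor polynomial in $r$. Third, an explicit recurrence attains the exponent in (1) while sharing its products between scales.

Section II fixes the model and shows that polynomials cannot exploit low density (Lemma II.1). Section III proves the upper bounds (Theorems III.2 and III.4). Section IV gives the matching example (Theorem IV.1) and the multiscale algorithm (Theorem IV.4).

## II. Local approximation of the diffusion

### A. $K$-hop methods and density

Graphs are finite, undirected and loopless, with edge weights $w_{uv}>0$. The distance $\operatorname{dist}$ counts edges. Norms are Euclidean or spectral, $\mathbf 1_U$ is the projector onto signals supported in $U$, and $\lesssim$, $\gtrsim$, $\asymp$ hide absolute constants.

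A *$K$-hop method* on $\mathcal G$ is a map $x\mapsto\hat x$ such that $\hat x(u)$ depends only on the values $x(v)$ with $\operatorname{dist}(u,v)\le K$. It may be nonlinear, and it may be designed with full knowledge of $\mathcal G$ and $\tau$. Let

$$E_K(\mathcal G,\tau)=\inf_{K\text{-hop methods}}\ \sup_{x\ne0}\frac{\|\hat x-e^{-\tau\mathbf L}x\|}{\|x\|}.$$

For the Chebyshev method, the square of this supremum is the error $\epsilon_K$ of [3].

The *density* of $\mathcal G$ is the maximum, over nonempty node sets $U$, of the total weight of the edges inside $U$ divided by $|U|$. Without weights, it is below 1 for forests, below 2 for bipartite planar graphs and below 3 for planar graphs. If the density is at most $\alpha$, the max-flow min-cut theorem gives the fractional form of Hakimi's orientation theorem [10]: there are $a_{uv}\ge0$ with

$$a_{uv}+a_{vu}=w_{uv},\qquad \sum_v a_{uv}\le\alpha. \tag{2}$$

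### B. The error exponent

With $r,t,s$ as in (1), put $\sigma=\sinh s$, $c=\cosh s$ and

$$\Psi=\Psi(r,t)=\max_{s'\ge0}\,(s'r-t\sinh^2s')=sr-t\sigma^2 .$$

Then $\Phi=e^{-\Psi}/(1+\sigma\sqrt t)$. From $r=2t\sigma c\ge1$ and $1\le s\coth s\le1+s$ we get

$$r\tanh s=2t\sigma^2,\qquad \max(t\sigma^2,s/2)\le\Psi\le(1+2s)t\sigma^2. \tag{3}$$

As a function of a real variable $r\ge0$,

$$\partial_r\Psi=s,\qquad \partial_r^2\Psi=\tfrac12(r^2+t^2)^{-1/2}. \tag{4}$$

Hence $\Psi\le r^2/(4t)$, with asymptotic equality as $r/t\to0$.

We will use Pang's estimate of the heat kernel of $\mathbb Z$ [11, Thm. 3.5], also stated in [8, Ex. 5.1]. With $I_k$ the modified Bessel function,

$$p_k(t):=e^{-t/2}I_k(t/2)\asymp\frac{e^{-\Psi(2k,t)}}{\sqrt{1+k+t}}\qquad(t>0,\ k\ge0). \tag{5}$$

The case $k=0$ is the standard estimate of $I_0$. The Chebyshev coefficients of [3] have modulus $2p_k(\lambda_{\max}\tau)$. The first neglected one therefore has exponent $\Psi(2r,\lambda_{\max}\tau)$, which is about $r^2/(\lambda_{\max}\tau)$ when $r\ll\lambda_{\max}\tau$.

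### C. The limit of polynomial approximations

The next lemma allows the polynomial to depend on $\mathbf L$ and $x$, so it covers the Lanczos method. Its proof is the classical alternation argument.

**Lemma II.1.** *Let $\Lambda\ge6$ be an integer and $\tau>0$. Let $\varepsilon$ be smaller than the error of best uniform approximation of $e^{-\tau\lambda}$ on $[0,\Lambda]$ in degree $K$. There are an unweighted graph of density at most 2 with $\lambda_{\max}\le\Lambda$, and a unit signal $x$, such that $\|e^{-\tau\mathbf L}x-p(\mathbf L)x\|>\varepsilon$ whenever $\deg p\le K$.*

*Proof.* Take the disjoint union of the stars with $1,\dots,\Lambda-5$ leaves, and form its Cartesian product with a long path. The edges split into two forests, so the density is at most 2. The stars have eigenvalues in $[0,\Lambda-4]$, including $0,2,3,\dots,\Lambda-4$. Those of the path become dense in $[0,4]$, so those of the product become dense in $[0,\Lambda]$.

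Choose eigenvalues $\lambda_0<\dots<\lambda_{K+1}$ close to alternation points of the best approximation $p^*$. Give $x$ the energy $\mu_i\propto\prod_{j\ne i}|\lambda_i-\lambda_j|^{-1}$ at $\lambda_i$, with $\sum\mu_i=1$. By Cauchy–Schwarz, the error of $p$ is at least $|\sum_i(-1)^i\mu_i(e^{-\tau\lambda_i}-p(\lambda_i))|$. This is a multiple of a divided difference of order $K+1$, so it does not depend on $p$. For $p=p^*$ it exceeds $\varepsilon$. ∎

For $\Lambda\tau\ge\ln4$, a uniform error of $1/8$ requires $K\ge\frac12\sqrt{\Lambda\tau}$ [5, Thm. 1.5]. Polynomial orders are therefore unbounded at density 2.

## III. Bounds on the approximation error

### A. Generic bound in terms of the density

Bounds between distant node sets do not directly produce a $K$-hop approximation in spectral norm. We need a stronger estimate, for signals $f:V\to\mathbb C^m$, in which distance between supports is replaced by orthogonality of nearby values. Here $\mathbf L$ acts on each coordinate and $\|f\|^2=\sum_u\|f(u)\|^2$. The proof uses the exponential weights of Davies [7] and Combes–Thomas [12], with a matrix-valued weight.

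**Lemma III.1.** *Let $\mathcal G$ have density at most $\alpha$. Let $f,g:V\to\mathbb C^m$ satisfy $\langle g(u),f(v)\rangle=0$ whenever $\operatorname{dist}(u,v)\le K$. Then*

$$|\langle g,e^{-\tau\mathbf L}f\rangle|\le6\,\Phi(K+1,\alpha\tau)\,\|f\|\,\|g\|.$$

*For $m=1$, it suffices that every bipartite subgraph has density at most $\alpha$.*

*Proof.* Assume $\|f\|=\|g\|=1$. Inner products are linear in the second argument.

*The weight.* For $0\le j<r$, let $H_j(u)$ be the span of the $f(v)$ with $\operatorname{dist}(u,v)\le j$. Put $H_{-1}(u)=0$ and $H_r(u)=\mathbb C^m$. Let $\Pi_j(u)$ be the orthogonal projector onto $H_j(u)\ominus H_{j-1}(u)$. Node by node, $\Pi_0f=f$ and $\Pi_rg=g$. Write $\Pi=\Pi_0+\Pi_r$.

Fix $s_0\in[0,s]$ and set $\kappa=\sigma^2-\sinh^2s_0$. Define slopes $\delta_0=\delta_{r-1}=s_0$, $\delta_j=s$ for $0<j<r-1$, and $\delta_r=0$. Put

$$\varphi_j=\sum_{i<j}\delta_i,\qquad \varphi(u)=\sum_{j=0}^r\varphi_j\Pi_j(u),\qquad \mathbf L_\varphi=e^{\varphi}\mathbf Le^{-\varphi}.$$

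Then

$$\langle g,e^{-\tau\mathbf L}f\rangle=e^{-\varphi_r}\langle g,e^{-\tau\mathbf L_\varphi}f\rangle. \tag{6}$$

*One edge.* Let $|\theta|<\pi/2$ and $F:V\to\mathbb C^m$. The edge $uv$ contributes $w_{uv}q_{uv}$ to $\operatorname{Re}(e^{i\theta}\langle F,\mathbf L_\varphi F\rangle)$, where

$$q_{uv}=\cos\theta\,(\|F(u)\|^2+\|F(v)\|^2)-2\operatorname{Re}\langle F(u),MF(v)\rangle,$$

$$M=\tfrac12\big(e^{i\theta}e^{\varphi(u)}e^{-\varphi(v)}+e^{-i\theta}e^{-\varphi(u)}e^{\varphi(v)}\big).$$

Let $S_j=H_j(u)+H_j(v)$ and $Z_j=S_j\ominus S_{j-1}$, so that $\mathbb C^m=Z_0\oplus\dots\oplus Z_r$. Adjacency gives $S_{j-1}\subset H_j(u)\subset S_j$. Thus $Z_j$ is the sum of $H_j(u)\ominus S_{j-1}$, which lies in the range of $\Pi_j(u)$, and of $S_j\ominus H_j(u)$, which lies in the range of $\Pi_{j+1}(u)$ (and is zero if $j=r$). The same holds for $v$. Hence $Z_j$ is invariant under both weights, and on $Z_j$

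$$\varphi(u)=\varphi_j+\tfrac{\delta_j}2(1+R),\qquad\varphi(v)=\varphi_j+\tfrac{\delta_j}2(1+R'),$$

with $R,R'$ self-adjoint involutions. Expanding the exponentials gives $M=X\cos\theta+iY\sin\theta$ on $Z_j$, where

$$X=\cosh^2\tfrac{\delta_j}2-\sinh^2\tfrac{\delta_j}2\,RR',\qquad Y=\tfrac12\sinh\delta_j\,(R-R').$$

Since $RR'(R-R')=(R-R')R'R$, we have $XY=YX^*$, and the cross terms in $MM^*$ cancel. As $\|X\|\le\cosh\delta_j$ and $\|Y\|\le\sinh\delta_j$, the norm $m_j$ of $M$ on $Z_j$ satisfies $m_j^2\le\cos^2\theta+\sinh^2\delta_j$.

Let $b_j,b_j'$ be the norms of the components of $F(u),F(v)$ in $Z_j$. Minimizing over $b_j'$ gives

$$q_{uv}\ge\sum_j\big(\cos\theta\,(b_j^2+b_j'^2)-2m_jb_jb_j'\big)\ge-\frac1{\cos\theta}\sum_jb_j^2\sinh^2\delta_j .$$

The range of $\Pi_0(u)$ lies in $Z_0$, and that of $\Pi_r(u)$ lies in $S_{r-2}^\perp=Z_{r-1}\oplus Z_r$. On these blocks the slope is at most $s_0$. Therefore $q_{uv}\ge-Q(u)/\cos\theta$, where

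$$Q(u)=\sigma^2\|F(u)\|^2-\kappa\|\Pi(u)F(u)\|^2\ge0.$$

By symmetry, also $q_{uv}\ge-Q(v)/\cos\theta$. The loss on an edge can thus be charged to either endpoint. Sharing it according to (2) yields

$$\operatorname{Re}\big(e^{i\theta}\langle F,\mathbf L_\varphi F\rangle\big)\ge-\frac{\alpha}{\cos\theta}\big(\sigma^2\|F\|^2-\kappa\|\Pi F\|^2\big). \tag{7}$$

*The exponent.* Take $\theta=0$ and $s_0=s$. Then (7) gives $\|e^{-\tau\mathbf L_\varphi}\|\le e^{t\sigma^2}$, so (6) has modulus at most $e^{-\Psi}$.

*The prefactor.* Now take $s_0=\max(s-1,0)$, so that $\varphi_r\ge rs-2$ and $\kappa\ge(1-e^{-2})\sigma^2$. For real $\eta$, write $\sigma+i\eta=\mu e^{-i\theta}$ with $\mu>0$, and let $z=\alpha(\sigma+i\eta)^2$. Then $\cos\theta=\sigma/\mu$ and $\operatorname{Re}(e^{i\theta}z)=\alpha\sigma^2/\cos\theta$. Since $z\notin(-\infty,0]$, we may put $F=(z+\mathbf L_\varphi)^{-1}f$ in (7):

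$$\frac{\alpha\kappa\mu}{\sigma}\|\Pi F\|^2\le|\langle F,f\rangle|\le\|\Pi F\|.$$

Hence $|\langle g,F\rangle|\le\|\Pi F\|\le\sigma/(\alpha\kappa\mu)$. The parabola traced by $z$ surrounds $(-\infty,0]$, and $|dz|=2\alpha\mu\,d\eta$. Cauchy's formula gives

$$|\langle g,e^{-\tau\mathbf L_\varphi}f\rangle|\le\frac{\sigma}{\pi\kappa}\int_{\mathbb R} e^{t(\sigma^2-\eta^2)}d\eta=\frac{\sigma e^{t\sigma^2}}{\kappa\sqrt{\pi t}}.$$

As $e^2/((1-e^{-2})\sqrt\pi)<5$, the modulus of (6) is also at most $5e^{-\Psi}/(\sigma\sqrt t)$. The claim follows from $\min(1,5/y)\le6/(1+y)$.

*The scalar case.* For $m=1$, $\varphi(u)$ depends only on the level $\min(\operatorname{dist}(u,\operatorname{supp}f),r)$. An edge inside a level has $q_{uv}=\cos\theta\,|F(u)-F(v)|^2\ge0$. The other edges join consecutive levels and form a bipartite subgraph. We apply (2) to that subgraph only. ∎

**Theorem III.2.** *If $\mathcal G$ has density at most $\alpha$, then for all $K\ge0$ and $\tau>0$ some linear $K$-hop method has error at most $6\,\Phi(K+1,\alpha\tau)$.*

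*Proof.* Consider the spectral-norm distance from $e^{-\tau\mathbf L}$ to the space of matrices supported on $\{\operatorname{dist}\le K\}$. By duality, it equals $\sum_{u,v}(e^{-\tau\mathbf L})_{uv}X_{uv}$ for some $X$ of nuclear norm at most 1 that vanishes on $\{\operatorname{dist}\le K\}$. The singular value decomposition gives $X_{uv}=\langle g(u),f(v)\rangle$ with $\|f\|,\|g\|\le1$. The distance is then $\langle g,e^{-\tau\mathbf L}f\rangle$, and Lemma III.1 applies. ∎

### B. Specific bounds for planar graphs

For unweighted planar graphs, the scalar case of Lemma III.1 holds with $\alpha=2$, whereas Theorem III.2 needs $\alpha=3$. We close this gap by covering the distant pairs of nodes with products of distant sets. Qualitative results of this kind are known in coarse geometry [13]. Here the radius $K$ must be preserved exactly. We use three facts about planar graphs.

**(a) Padded partitions** [14], [15]. There is an absolute integer $C_0\ge1$ such that, for each $r\ge1$, the nodes have a random partition with two properties. Nodes in the same part are at distance at most $C_0r$, and each ball of radius $r$ lies in one part with probability at least $3/4$.

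Color the parts 1 or 2 independently and uniformly. Let $U_i$ consist of the nodes whose ball lies in a part of color $i$. Then $\operatorname{dist}(U_1,U_2)>r$. Each node lies in $U_i$ with probability at least $3/8$, and each pair at distance more than $C_0r$ lies in $U_1\times U_2$ with probability at least $1/8$.

**(b) Weak coloring numbers** [16]. For a linear order on the nodes, let $W_\rho(u)$ be the set of nodes $p$ reachable from $u$ by a path of length at most $\rho$ whose smallest node is $p$. For each integer $\rho\ge1$, some order has $|W_\rho(u)|\le\binom{\rho+2}2(2\rho+1)$ for all $u$.

**(c) Distance profiles.** For a node set $X$, the profile $(\min(\operatorname{dist}(u,p),r))_{p\in X}$ takes at most $(r|X|+1)^4$ values as $u$ varies. To see this, following [17], attach a path of $K$ new nodes to each $p\in X$. The trace of the ball of radius $K$ about $u$ on $X$ and these paths determines the profile. Balls in a planar graph have VC-dimension at most 4 [18], so the Sauer–Shelah lemma applies.

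**Lemma III.3.** *Let $\mathbf P$ be an entrywise nonnegative matrix indexed by the nodes of a planar graph. Suppose that $\|\mathbf 1_U\mathbf P\mathbf 1_{U'}\|\le\beta$ whenever $\operatorname{dist}(U,U')>K$. Then the restriction of $\mathbf P$ to $\{\operatorname{dist}>K\}$ has norm $\lesssim r^{19}\beta$.*

*Proof.* The spectral norm is monotone on nonnegative matrices. By (a), the restriction to $\{\operatorname{dist}>C_0r\}$ is entrywise at most $8\,\mathbb E[\mathbf 1_{U_1}\mathbf P\mathbf 1_{U_2}]$, so its norm is at most $8\beta$.

For the remaining pairs, order the nodes by (b) with $\rho=(C_0+1)r$. For each node $p$, put

$$V_p=\{u:p\in W_{C_0r}(u)\},\qquad X_p=W_\rho(p).$$

Split $V_p$ into classes according to the profile on $X_p$. By (b) and (c), there are $\nu_p\lesssim r^{16}$ classes. Call two classes *far* if the sum of their profiles exceeds $K$ in every coordinate. Let $\mathcal G_p$ be the subgraph induced by the nodes larger than $p$. Draw the sets of (a) in $\mathcal G_p$ and add $p$ to both, obtaining $U_1^p,U_2^p$.

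We claim that $\operatorname{dist}(Q\cap U_1^p,Q'\cap U_2^p)>K$ for far classes $Q,Q'$. Otherwise, take a path of length at most $K$ from $u$ in the first set to $v$ in the second. By (a), it is not contained in $\mathcal G_p$. Let $p'$ be its first node that is at most $p$. Since $u\in V_p$, there is a walk from $p$ through $u$ to $p'$, of length at most $\rho$, whose smallest node is $p'$. Thus $p'\in X_p$ and $\operatorname{dist}(u,p')+\operatorname{dist}(p',v)\le K$, a contradiction.

Consequently,

$$\mathbf M_p=\mathbb E\sum_{(Q,Q')\text{ far}}\mathbf 1_{Q\cap U_1^p}\,\mathbf P\,\mathbf 1_{Q'\cap U_2^p}$$

consists of $\nu_p\times\nu_p$ blocks of norm at most $\beta$, so $\|\mathbf M_p\|\le\nu_p\beta$. It is supported on $V_p\times V_p$, and each node lies in $\lesssim r^3$ sets $V_p$. By Cauchy–Schwarz, $\|\sum_p\mathbf M_p\|\lesssim r^{19}\beta$.

Now let $K<\operatorname{dist}(u,v)\le C_0r$. Among the paths from $u$ to $v$ of length at most $C_0r$, choose one whose smallest node $p$ is as large as possible. Then $u,v\in V_p$, and their classes are far by the triangle inequality. Either $p\in\{u,v\}$, or $u$ and $v$ are at distance more than $C_0r$ in $\mathcal G_p$. In both cases $(u,v)\in U_1^p\times U_2^p$ with probability at least $1/8$. Hence $8\sum_p\mathbf M_p$ dominates $\mathbf P$ on all these pairs. ∎

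**Theorem III.4.** *Let $\mathcal G$ be an unweighted planar graph, $K\ge0$ and $\tau>0$. If $\operatorname{dist}(U,U')>K$, then*

$$\|\mathbf 1_{U'}e^{-\tau\mathbf L}\mathbf 1_U\|\le6\,\Phi(K+1,2\tau). \tag{8}$$

*Moreover, $E_K(\mathcal G,\tau)\lesssim(K+1)^{19}\,\Phi(K+1,2\tau)$.*

*Proof.* The scalar case of Lemma III.1 gives (8). For the second bound, keep only the entries of $e^{-\tau\mathbf L}$ at distance at most $K$, and apply Lemma III.3. ∎

## IV. Tightness and computation

### A. Tightness of the bounds

The extremal graph alternates large layers with single hubs. A hub stores almost no heat and passes it on almost at once, so heat crosses two edges at a time.

**Theorem IV.1.** *For all $K\ge0$ and $\tau,\alpha>0$, there are a planar graph $\mathcal G$ of density at most $\alpha$, with all weights equal to $\alpha/2$, and sets $U,U'$ at distance more than $K$, such that*

$$E_K(\mathcal G,\tau)\ge\|\mathbf 1_{U'}e^{-\tau\mathbf L}\mathbf 1_U\|\gtrsim\Phi(K+1,\alpha\tau).$$

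*Proof.* If $x$ is supported in $U$, a $K$-hop method gives the same output on $U'$ for $x$ and $-x$. One of the two errors is thus at least $\|\mathbf 1_{U'}e^{-\tau\mathbf L}x\|$, which proves the first inequality.

*The chain.* Take layers $C_j$, $|j|\le n$, of $N$ nodes each. Between consecutive layers, place a hub joined to all nodes of both, with weight $a=\alpha/2$. The graph is planar. Every edge has an endpoint in a layer, and such nodes have weighted degree at most $\alpha$, so the density is at most $\alpha$.

Signals constant on each layer form an invariant subspace. Use orthonormal coordinates $\xi_j$ for the layers and $\eta_j$ for the hubs. The quadratic form of $\mathbf L$ is

$$a\sum_j\big[(\xi_j-\sqrt N\eta_j)^2+(\xi_{j+1}-\sqrt N\eta_j)^2\big].$$

For $z>0$, eliminate the $\eta_j$ from $z+\mathbf L$. As $N\to\infty$, the Schur complement tends to $z$ plus the matrix of $\frac\alpha4\sum_j(\xi_j-\xi_{j+1})^2$. The functions $1/(z+\lambda)$ span a dense subspace of $C_0[0,\infty)$, so the compression of $e^{-\tau\mathbf L}$ to the $\xi$ coordinates converges to the heat kernel of this weighted path. Letting $n\to\infty$ next, its $(i,j)$ entry tends to $p_{|i-j|}(t)$. It suffices to prove the bound in this limit.

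*Case 1: $r$ is even or $s\le1$.* Let $k=\lceil r/2\rceil$ and $J=\lceil(s+t^{-1/2})^{-1}\rceil$. Take

$$U=C_{1-J}\cup\dots\cup C_0,\qquad U'=C_k\cup\dots\cup C_{k+J-1}.$$

These sets are at distance $2k\ge r$. Constant test signals show that the norm is at least $J\min p_l(t)$, the minimum being over $k\le l\le k+2J-2$.

For these $l$, put $h=2l-r$. Since $J-1\le\min(1/s,\sqrt t)$, we have $sh\le5$ and $0\le h\le1+4\sqrt t$. By (4),

$$\Psi(2l,t)\le\Psi(r,t)+sh+\frac{h^2}{4\max(1,t)}\le\Psi(r,t)+12 .$$

Also $1+l+t\lesssim r+t\le3tc^2$. By (5), the norm is $\gtrsim Je^{-\Psi}/(c\sqrt t)$. If $s\le1$, then $c\le2$ and $J/\sqrt t\ge1/(1+\sigma\sqrt t)$. If $s>1$, then $c\le2\sigma$. Either way the norm is $\gtrsim\Phi$.

*Case 2: $r=2k+1$ and $s>1$.* Here $r>3t$. End the chain at $C_k$. Let $d=\lceil r/t\rceil$, take $N$ divisible by $d$, and split $C_k$ into groups of $d$ nodes. Join each group to its own new node, with weight $a$. Planarity and the density bound are preserved. Let $U=C_0$ and let $U'$ be the set of new nodes, at distance $r$ from $U$.

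With an orthonormal coordinate $\omega$ for constant signals on $U'$, the limiting form gains the term $a(\xi_k-\sqrt d\,\omega)^2$. Delete for a moment the off-diagonal entries $-a\sqrt d$. The $\xi$ coordinates then carry the path operator on $\{j\le k\}$, with last diagonal entry $3\alpha/4$. By odd reflection about $k+\frac12$, its heat kernel from $0$ to $k$ at time $\tau'$ is $e^{-y}(I_k(y)-I_{k+1}(y))$, where $y=\alpha\tau'/2$. All terms of the Duhamel expansion in the deleted entries are nonnegative. Keeping the first-order term shows that the norm is at least

$$a\sqrt d\int_0^\tau e^{-ad(\tau-\tau')}\,e^{-y}\big(I_k(y)-I_{k+1}(y)\big)\,d\tau'. \tag{9}$$

For $y\le t/2$, the power series give $I_{k+1}(y)\le yI_k(y)/(2k+2)\le I_k(y)/6$. Hence $yI_k'=kI_k+yI_{k+1}\le rI_k$.

Restrict (9) to $\tau-\tau'\le\tau/(2r)$. There $I_k(y)\ge(\tau'/\tau)^rI_k(t/2)\ge I_k(t/2)/2$, and $ad(\tau-\tau')\le\frac12$. So (9) is

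$$\gtrsim\frac{t\sqrt d}{r}\,p_k(t)\ge\sqrt{t/r}\;p_k(t)\ge e^{-s}p_k(t).$$

By (4), $\partial_r\Psi(r',t)\ge s-\frac12\ln(r/r')$ for $0<r'\le r$. Integrating over $[r-1,r]$ gives $\Psi(2k,t)\le\Psi(r,t)-s+\frac12$. By (5), the norm is $\gtrsim e^{-\Psi}/(c\sqrt t)\gtrsim\Phi$. ∎

An intrinsic metric $\varrho$ satisfies $\sum_vw_{uv}\varrho(u,v)^2\le1$. It therefore puts consecutive hubs within distance $2/\sqrt{aN}$, and the distance between any two fixed layers tends to zero as $N\to\infty$. This is why [8] gives no decay between layers.

**Corollary IV.2.** *Let $K\ge0$ and $\tau,\alpha>0$.*

1. *Over weighted graphs of density at most $\alpha$, $\ \sup E_K(\mathcal G,\tau)\asymp\Phi(K+1,\alpha\tau)$. If $\alpha$ is an even integer, this also holds over unweighted graphs. The least $K$ with worst-case error at most $e^{-\ell}$ is $(1+o(1))\sqrt{4\alpha\tau\ell}$ when $\ell\to\infty$ and $\ell=o(\alpha\tau)$.*

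2. *Over unweighted planar graphs, (8) is sharp up to an absolute constant, and $\sup E_K(\mathcal G,\tau)\gtrsim\Phi(K+1,2\tau)$. The least $K$ is $(1+o(1))\sqrt{8\tau\ell}$ when $\tau\to\infty$, $\ln\tau=o(\ell)$ and $\ell=o(\tau)$.*

*Proof.* Combine Theorems III.2, III.4 and IV.1, noting that the chain is unweighted for $\alpha=2$. For other even $\alpha$, replace each node outside the layers by $a$ copies with unit weights, and multiply the layer and group sizes by $a$. The quadratic forms and the density bound are unchanged.

For the asymptotics, $E_K$ is nonincreasing in $K$, while $-\ln\Phi=\Psi+O(\ln(2+\Psi))$ by (3), and $\Psi\sim r^2/(4t)$ for $r=o(t)$. In part 2, the factor $r^{19}$ is $e^{o(\ell)}$. ∎

### B. Multiscale diffusion with the optimal exponent

Theorem III.2 does not give an efficient method. We now describe one for the scales $\tau\in[T/2,T]$, taking $t=\alpha T$ in the definitions of $s,\sigma,c,\Psi$. The graph has density at most $\alpha$.

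Define the diagonal matrix $\mathbf B=(\mathbf D+\alpha\sigma^2)/c$. Summing the scalar inequality $b^2+b'^2-2cbb'\ge-\sigma^2b^2$ over the edges, with the weights (2), gives

$$\mathbf B\pm\mathbf A\succeq0. \tag{10}$$

For unweighted graphs, this is [9, Thm. 1.1(a)].

Let $\gamma=\alpha\sigma^2+1/T$. For a shift $z$ with $\operatorname{Re}z=\gamma$, put $\chi=(z-\alpha\sigma^2)/\sigma$. Starting from $y_{-1}=y_0=0$, iterate

$$e^{s}(\mathbf B+\chi)\,y_{k+1}=2\mathbf Ay_k+2x-e^{-s}(\mathbf B-\chi)\,y_{k-1}. \tag{11}$$

This is a scheme of Du Fort–Frankel type [19]. Only diagonal matrices are inverted, so $y_r=y_r(z)$ is $K$-hop and costs $K$ products with $\mathbf A$.

**Lemma IV.3.** *With $y=(z+\mathbf L)^{-1}x$, we have $\|y-y_r\|\le(1+2\sqrt\Psi)\,e^{-sr}\sqrt{T/|z|}\,\|x\|$.*

*Proof.* Assume $\|x\|=1$, so that $\|y\|\le1/|z|\le\sqrt{T/|z|}$. Since $c\mathbf B+\sigma\chi=\mathbf D+z$, the vector $y$ is a fixed point of (11). The scaled errors $v_k=e^{sk}(y-y_k)$ satisfy

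$$\mathbf B(v_{k+1}+v_{k-1})+\chi(v_{k+1}-v_{k-1})=2\mathbf Av_k .$$

The energy $\mathcal E_k=\langle v_k,\mathbf Bv_k\rangle+\langle v_{k-1},\mathbf Bv_{k-1}\rangle-2\operatorname{Re}\langle v_k,\mathbf Av_{k-1}\rangle$ is nonnegative by (10). Pairing the recurrence with $v_{k+1}-v_{k-1}$ and taking real parts gives

$$\mathcal E_k-\mathcal E_{k+1}=\frac1{\sigma T}\|v_{k+1}-v_{k-1}\|^2 .$$

Since $v_0=y$ and $v_{-1}=e^{-s}y$,

$$\mathcal E_0=2e^{-s}\langle y,(\mathbf L+\alpha\sigma^2)y\rangle\le2e^{-s}\operatorname{Re}\langle y,x\rangle\le\frac2{c|z|}.$$

Thus $\sum_k\|v_{k+1}-v_{k-1}\|^2\le2T\tanh s/|z|$. The vector $v_r$ is $v_0$ or $v_{-1}$ plus at most $r$ of these differences. Cauchy–Schwarz concludes, because $2r\tanh s\le4\Psi$ by (3). ∎

We combine the shifts by the Euler method of Laplace inversion [20]. Put

$$\Theta=2(1+s)T,\qquad N=\lceil7(1+s)^2(1+\Psi)\rceil,\qquad z_j=\gamma+\frac{2\pi ij}\Theta .$$

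With $J$ a binomial variable of parameters $(N,\frac12)$, the output is

$$\hat x_\tau=\frac1\Theta\sum_{|j|\le N}\Pr(J\ge|j|)\,e^{\tau z_j}\,y_r(z_j). \tag{12}$$

As in [3], only the scalar coefficients depend on $\tau$.

**Theorem IV.4.** *On a graph of density at most $\alpha$, the $K$-hop method (12) satisfies, for all $x$ and all $\tau\in[T/2,T]$,*

$$\|\hat x_\tau-e^{-\tau\mathbf L}x\|\lesssim(1+\Psi)^2e^{-\Psi}\|x\|,\qquad\Psi=\Psi(K+1,\alpha T).$$

*Proof.* Assume $\|x\|=1$. From $|z_0|\ge1/T$, $|z_j|\ge2\pi|j|/\Theta$ and $T\le\Theta/2$, we get $\Theta^{-1}\sum_{|j|\le N}\sqrt{T/|z_j|}\le2\sqrt N$. Also $e^{\gamma T-sr}=e^{1-\Psi}$. By Lemma IV.3, replacing each $y_r(z_j)$ by $(z_j+\mathbf L)^{-1}x$ changes (12) by at most

$$2e\,(1+2\sqrt\Psi)\sqrt N\,e^{-\Psi}. \tag{13}$$

After this replacement, (12) acts at an eigenvalue $\lambda\ge0$ as $\mathbb E\,S_J$, where $S_J=\Theta^{-1}\sum_{|j|\le J}e^{\tau z_j}/(z_j+\lambda)$. The Fourier series of $\tau\mapsto e^{-(\gamma+\lambda)\tau}$ on $(0,\Theta)$ gives

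$$S_\infty=\frac{e^{-\tau\lambda}}{1-e^{-(\gamma+\lambda)\Theta}}.$$

By (3), $\gamma\Theta\ge\Psi+2$, so $|S_\infty-e^{-\tau\lambda}|\le e^{-\Psi}$.

It remains to bound the tail. Put $q=e^{2\pi i\tau/\Theta}$ and $b=(\gamma+\lambda)\Theta/(2\pi i)$, which is purely imaginary. Writing $1/(j+b)=\int_0^1\xi^{j+b-1}d\xi$, summing over $j>J$ and averaging over $J$ gives

$$S_\infty-\mathbb E\,S_J=\operatorname{Re}\left[\frac{e^{\gamma\tau}}{\pi i}\int_0^1\frac{q\,\xi^{b}}{1-q\xi}\Big(\frac{1+q\xi}2\Big)^Nd\xi\right].$$

The argument of $q$ lies in $[\vartheta,\pi]$, with $\vartheta=\pi/(2+2s)$. Hence

$$|1-q\xi|\ge\sin\vartheta\ge\frac1{1+s},\qquad\frac{|1+q\xi|}2\le\cos\frac\vartheta2\le e^{-\vartheta^2/8}.$$

Since $N\vartheta^2/8\ge2(1+\Psi)$ and $\gamma\tau\le1+\Psi$, the tail is at most $(1+s)e^{-\Psi}$. Adding these two errors to (13) and using $s\le2\Psi$ proves the theorem. ∎

By Theorem IV.1, the error at $\tau=T$ is within a factor $O((1+\Psi)^{5/2})$ of the optimal worst-case error.

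To reach an error $e^{-\ell}$ with $\ell\ge1$, replace $\alpha$ by $\max(\alpha,\ell/T)$ and take $r=\lceil C\sqrt{t\ell}\rceil$, with $C$ a large constant. Then $s=O(1)$ and $\Psi=O(\ell)$. Testing $s'=\sqrt{\ell/t}$ in the definition of $\Psi$ gives $\Psi\ge(C-2)\ell$. The method therefore uses

$$O\big(\ell\sqrt{\alpha T\ell}+\ell^2\big)$$

products with $\mathbf A$, whatever $\lambda_{\max}$ is. Each scale in $[T/2,T]$ then costs $O(\ell)$ operations per node. Wider ranges are covered by running the octaves in parallel.

## V. Conclusion

The dependence of the order in [3] on $\lambda_{\max}$ cannot be removed within polynomial methods, even at density 2. Among all methods of the same range, the worst-case error at density $\alpha$ is given by (1) up to absolute constants. Unweighted planar graphs have the exponent of $\alpha=2$.

These are worst-case statements: on a particular graph without hubs, the Chebyshev bound can be smaller. The recurrence (11) has been analyzed only in exact arithmetic, and the factors $e^{\tau z_j}$ in (12) can amplify rounding errors. Two questions remain open: whether the factor $(K+1)^{19}$ in the planar bound can be removed, and whether the optimal exponent can be reached with a bounded number of products per hop.
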